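\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\I}{\mathcal I}
\newcommand{\N}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\At}{\operatorname{At}}
\newcommand{\dl}{\,\frac{d\lambda}{\lambda^2}}

\title{\textbf{Entropy lower bounds\\ in the realized square-function metric}\\
\large Fernique's minoration for adaptive Fourier series}
\author{Claude}
\date{Autonomous unpublished manuscript}

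\begin{document}
\maketitle

\begin{abstract}
Consider a Gaussian Fourier sum on a compact abelian group whose amplitudes and
frequencies may depend on the earlier noise. Its square function is a random
invariant metric $\sigma$, and Bednorz and {\L}ochowski bounded the expected
oscillation by the expected entropy integral $\J(\sigma)$. We prove the
converse,
\[
 \E\J(\sigma)\le C\,\E\max_j\osc f_j ,
\]
with an absolute constant, provided no character of order two is used twice.
With unrestricted repetitions, the inequality holds on a given group if and only
if the group has finitely many characters of order two. On such groups, which
include the circle, it also holds for distinct frequencies and martingale
difference coefficients of bounded conditional kurtosis. In each of these cases
an infinite series converges uniformly, up to a null set, exactly on the event
that its realized amplitudes satisfy the Marcus--Pisier condition. The proof
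estimates the characteristic function of a single sample path and sums the scales
by a logarithmic integral.
\end{abstract}

\tableofcontents

\section*{Reading guide}
The results are stated in Section~\ref{sec:setting}.
Sections~\ref{sec:entropy}--\ref{sec:split} prepare three tools, which meet in
Section~\ref{sec:scales}. Sections~\ref{sec:atoms} and~\ref{sec:proof} finish the
proof. The appendix shows why repetitions have to be restricted.

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\Gamma$; $c_\chi$ & Nontrivial characters up to conjugation; $\re\chi$.\\
$w$; $|w|$ & A nonnegative weight on $\Gamma$; its total mass.\\
$H(w)$; $\I(w)$ & Smoothed entropy; its integral over scales.\\
$m_w(\chi)$; $\ell_w(\chi)$ & Mean of $\chi$ on a smoothed ball; the scale at which it is $1/2$.\\
$\|f\|_A$ & The sum of the moduli of the Fourier coefficients.\\
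\bottomrule
\end{tabular}
\end{center}

\section{Introduction: from a geometry back to the field}

Bednorz and {\L}ochowski \cite{BL} showed that chaining can be carried out in the
random metric defined by the square functions of a martingale field. Their test
case \cite[Example~7.3]{BL} is
\begin{equation}\label{eq:example}
 f_j(t)=\sum_{i\le j}b_i\Big[\gamma_i\cos\frac{2\pi k_it}m
          +\gamma_i'\sin\frac{2\pi k_it}m\Big],\qquad t\in\mathbb Z/m\mathbb Z,
\end{equation}
with predictable $b_i,k_i$ and fresh Gaussian variables $\gamma_i,\gamma_i'$.
They obtain $\E\max_j\osc f_j\le C\E\J(\sigma)$ and point out that their theorem
is one-sided.

Does the realized geometry also force the field to be large? Suitable signs make
a trigonometric polynomial much flatter than random signs do, as the
Rudin--Shapiro polynomials show. The question is whether someone who watches the
noise, and chooses each new term accordingly, can obtain a similar cancellation.
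We show that for \eqref{eq:example} this is impossible.

\subsection{Historical background}

For deterministic amplitudes and frequencies, the upper bound is Dudley's
\cite{Dudley} and the lower bound is Fernique's \cite{Fernique}. Marcus and Pisier
\cite{MP} extended the criterion to independent symmetric coefficients, and
Talagrand \cite{Talagrand} removed stationarity in the Gaussian case. Recent
approaches to such lower bounds use rate distortion and Bayesian estimation
\cite{Liu,Zadik,PZ}. In these results the metric is fixed before the noise is
drawn.

For martingales, Nishiyama \cite{Nishiyama} and van der Vaart and van Zanten
\cite{VZ} proved upper bounds by entropy and by majorizing measures. Block, Dagan
and Rakhlin \cite{BDR} allowed path-dependent balls. Their matching lower bounds
for simple classes concern the worst predictable strategy, whereas we need a
bound for every strategy. Such a bound amounts to a reverse decoupling inequality
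in the supremum norm. Inequalities of this type fail for general martingales,
already in $\ell^1$; see Garling \cite{Garling}.

Several classical ideas enter the proof. Berman \cite{Berman} studied Gaussian
paths through the Fourier transform of their occupation measure. We combine this
with the logarithmic integral \cite{Koosis} and van der Corput differencing. We
also use Ginibre's inequality \cite{Ginibre}, a random-cluster representation in
the spirit of \cite{ES}, and a spectral argument of the kind used for noise
sensitivity \cite{BKS}. Large coefficients are treated by the Sidon set methods of
Drury \cite{Drury}, M\'ela \cite{Mela} and Pisier \cite{Pisier}.

\subsection{The contribution of this paper}

The new statement is the lower bound in Theorem~\ref{thm:main}. It assumes no
deterministic minorant of the metric and no monotonicity of the amplitudes.

Fernique's argument first finds a high ball of large radius and then searches
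inside it. Here the large balls may be chosen after the fine-scale noise has been
seen, so the two searches are not independent. We avoid searching for a high
point. The oscillation of a function controls an integral, over all $\lambda$, of
$-\log|\int e^{i\lambda f}|$. This allows each scale to be estimated separately.

\section{Setting, notation and the main theorem}\label{sec:setting}

Let $G$ be a compact metrizable abelian group with Haar probability $\mu$.
Unmarked integrals are taken against $\mu$. Let $\Gamma$ contain one member of
each pair $\{\chi,\bar\chi\}$ of nontrivial characters. Given a filtration
$(\F_i)$, predictable $\chi_i\in\Gamma$ and adapted complex $d_i$ with
\[
 \E[d_i\mid\F_{i-1}]=0,\qquad \E[|d_i|^2\mid\F_{i-1}]=b_i^2<\infty ,
\]
put
\[
 f_j=\sum_{i\le j}\re(d_i\chi_i),\qquad
 \sigma(h)^2=\sum_{i\le N}b_i^2|1-\chi_i(h)|^2,
\]
\[
 \J(\sigma)=\int_0^{\max\sigma}\sqrt{\log\frac e{\mu\{\sigma\le r\}}}\,dr .
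\]
We take $b_i\ge0$. A character $\chi$ is \emph{used} at step $i$ if $\chi_i=\chi$
and $b_i>0$. The series is \emph{Gaussian} if $d_i=b_i\zeta_i$, where $\zeta_i$ is
a standard complex Gaussian variable independent of $\F_{i-1}$. In that case
$\sigma(t-u)/\sqrt2$ is the square-function metric of \cite{BL}. We consider three
cases.
\begin{itemize}
\item[(a)] The series is Gaussian and no character of order two is used twice.
In this case put $q=0$.
\item[(b)] The series is Gaussian and $G$ has $q<\infty$ characters of order two.
\item[(c)] $G$ has $q<\infty$ characters of order two, no character is used twice,
$d_i$ is real whenever $\chi_i$ is real, and
$\E[|d_i|^4\mid\F_{i-1}]\le\kappa b_i^4$.
\end{itemize}
Constants $c,C$ are absolute in cases (a) and (b), and depend only on $\kappa$ in
case (c).

\begin{theorem}[Two-sided comparison]\label{thm:main}
In each of the cases \textup{(a), (b), (c)},
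\begin{equation}\label{eq:main}
 \frac c{\sqrt{1+q}}\,\E\J(\sigma)\le\E\max_{j\le N}\osc_Gf_j\le C\,\E\J(\sigma).
\end{equation}
\end{theorem}

The upper bound is essentially that of \cite{BL}. Cyclic groups have $q\le1$, so
\eqref{eq:example} is covered with absolute constants; its constant terms affect
neither side. Case (c) includes $\sum_{k\ge1}b_k\varepsilon_k\cos kt$ with random
signs $\varepsilon_k$ and predictable $b_k$.

\begin{corollary}[The Marcus--Pisier criterion, outcome by outcome]\label{cor:as}
For an infinite series satisfying \textup{(a), (b)} or \textup{(c)}, the following
events coincide almost surely:
\[
 \Big\{\sup_j\|f_j\|_\infty<\infty\Big\},\quad
 \{f_j\text{ converges uniformly}\},\quad
 \Big\{\sum_ib_i^2<\infty,\ \J(\sigma)<\infty\Big\}.
\]
\end{corollary}

\begin{proposition}[Sharpness]\label{prop:sharp}
No positive constant makes the lower bound valid for all Gaussian series on a
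group with infinitely many characters of order two. In \textup{(c)}, the ban on
repetitions cannot be dropped, even on the circle.
\end{proposition}

\begin{quote}\textbf{Proof map.}
A supermartingale shows that $e^{if}$ has small Fourier coefficients when the
frequencies of $f$ satisfy few relations (Section~\ref{sec:input}). A random
partition of the spectrum, independent of the series, destroys most relations
(Section~\ref{sec:split}). Differencing removes the frequencies that belong to
coarser scales, and its cost is paid once for all cells of the partition
(Section~\ref{sec:scales}). The remaining error comes from individually large
coefficients (Section~\ref{sec:atoms}).
\end{quote}

Until Section~\ref{sec:proof}, the group is finite and the $b_i$ are bounded.

\section{A smoothed entropy}\label{sec:entropy}

A \emph{weight} is a function $w:\Gamma\to[0,\infty)$. Write
$w(S)=\sum_{\chi\in S}w(\chi)$, $|w|=w(\Gamma)$, $c_\chi=\re\chi$, and
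\[
 K_w=\sum_\chi w(\chi)c_\chi,\qquad
 \sigma_w^2=\sum_\chi w(\chi)|1-\chi|^2=2|w|-2K_w,
\]
\[
 L(w)=\log\int e^{K_w},\qquad H(w)=-\log\int e^{-\sigma_w^2},\qquad
 \I(w)=\int_0^\infty H(\lambda^2w)\dl .
\]
Note that $\I(x^2w)=x\I(w)$ for $x\ge0$.

\begin{lemma}\label{lem:IJ}
$\I(w)$ and $\J(\sigma_w)$ are comparable up to absolute constants. This also
holds for summable weights on a compact group.
\end{lemma}

\begin{proof}
Let $\Delta=\max\sigma_w$ and
$r_k=\min\{r:\mu\{\sigma_w\le r\}\ge e^{-4^k}\}$ for $k\ge0$. Then
$\J(\sigma_w)\asymp\Delta+\sum_k2^kr_k$. Put $\lambda_k=2^k/r_k$ and
$\lambda_{-1}=1/\Delta$. For the upper bound on $\I$, use
$H(\lambda^2w)\le\lambda^2\Delta^2$ below $\lambda_{-1}$, and
$H(\lambda^2w)\le4^k+\lambda^2r_k^2$ on $[\lambda_{k-1},\lambda_k]$. For the lower
bound, $H(\lambda^2w)\ge4^k-\log2$ when $\lambda\ge\lambda_k$. Also
$\{\sigma_w<\Delta/2\}$ is disjoint from one of its translates, so it has measure
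at most $1/2$. Thus $H(\lambda^2w)\ge c$ when $\lambda\ge2/\Delta$.
\end{proof}

\subsection{Positivity and decreasing increments}

Let $\mathcal P$ be the cone of real functions with nonnegative Fourier
coefficients. It is closed under products, and
\begin{equation}\label{eq:product}
 \int FF'\ge\int F\int F',\qquad F,F'\in\mathcal P.
\end{equation}
In particular, $L$ is nonnegative and increasing. Ginibre's inequality
\cite[Example~4]{Ginibre} says that
$\iint\prod_i(F_i(x)\pm F_i(y))\ge0$ for $F_i\in\mathcal P$ and any signs. Write
$U(x)+V(y)$ in terms of $U+V$ and $U-V$, and expand
$(F(x)-F(y))e^{U(x)+V(y)}$. This gives
\begin{equation}\label{eq:ginibre}
 \frac{\int Fe^V}{\int e^V}\le\frac{\int Fe^U}{\int e^U}
 \qquad\text{if }F,\ U+V,\ U-V\in\mathcal P.
\end{equation}

Let $\mu_w$ be the probability measure with density proportional to
$e^{-\sigma_w^2}$, and put $m_w(\chi)=\int\chi\,d\mu_w\in[0,1]$. By
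\eqref{eq:ginibre}, $m_w(\chi)$ increases with $w$. The function $H$ is concave,
$H(0)=0$, and
\begin{equation}\label{eq:derivative}
 \partial_\chi H(w)=2(1-m_w(\chi)).
\end{equation}
Hence $H$ is increasing, $H(w)\le2|w|$, and $H$ has \emph{decreasing increments}:
$H(w+w')-H(w)$ decreases with $w$. In particular $H$ is subadditive. Dividing the
circle into at most $8\sqrt x$ equal arcs shows that
$\mu\{|1-\chi|\le x^{-1/2}\}\ge1/(8\sqrt x)$, so
\begin{equation}\label{eq:single}
 H(x\ind_\chi)\le4+\tfrac12\log x,\qquad x\ge1.
\end{equation}

Call $w$ \emph{free} if $w(S)\le H(w\ind_S)$ for every $S\subset\Gamma$. By
\eqref{eq:single}, a free weight is at most $5$. Suppose $w_s$ increases absolutely
continuously from $0$, and each $w_s(\chi)$ grows only while
$m_{w_s}(\chi)\le1/2$. Integrating \eqref{eq:derivative} along $w_s\ind_S$ shows
that $w_s$ is free. In particular,
\begin{equation}\label{eq:free}
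 w\ind_S\text{ is free whenever }m_w\le1/2\text{ on }S.
\end{equation}

The \emph{level} of $\chi$ is
$\ell_w(\chi)=\sup\{\lambda:m_{\lambda^2w}(\chi)\le1/2\}$. It decreases with $w$.
Integrating \eqref{eq:derivative} over scales gives, for $w'\le w$ and for every
absolutely continuous increasing path $w_s$ from $0$ to $w$,
\begin{equation}\label{eq:level}
 \I(w)-\I(w-w')\ge\sum_\chi\ell_w(\chi)w'(\chi),\qquad
 \I(w)\ge\sum_\chi\int\ell_{w_s}(\chi)\,dw_s(\chi).
\end{equation}

\subsection{Characters that are already resolved}

\begin{lemma}[Amplification]\label{lem:amplify}
If $M\ge1$ is an integer and $m_w>0$ on the support of $w'$, then
\[
 H(w')\le H(Mw)+\frac2M\sum_\chi w'(\chi)\frac{1-m_w(\chi)^2}{m_w(\chi)^2}.
\]
\end{lemma}

\begin{proof}
Let $\tau$ be uniform on $G$ and $Y_i=\tau+h_i$, where $h_1,\dots,h_M$ are
independent with law $\mu_w$. Let $\tau'$ be a conditionally independent copy of
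$\tau$ given $Y$, and let $\rho$ be the law of $\tau'-\tau$. The Gibbs variational
inequality gives $H(w')\le D(\rho\|\mu)+\int\sigma_{w'}^2\,d\rho$.

With $m=m_w(\chi)$, the estimator $(Mm)^{-1}\sum_i\chi(Y_i)$ of $\chi(\tau)$ has
mean square error $(1-m^2)/(Mm^2)$. Since $\E|\chi(\tau)-\chi(\tau')|^2$ is twice
the least such error, this bounds the second term.

By convexity, $D(\rho\|\mu)$ is at most the mutual information of $\tau$ and $Y$.
The latter is the expected logarithm of the posterior density at $\tau$, namely
\[
 -\E\log\int\exp\Big(-\sum_i[\sigma_w^2(h_i-t)-\sigma_w^2(h_i)]\Big)\,d\mu(t).
\]
Each bracket has mean $\sum_\chi w(\chi)m_w(\chi)|1-\chi(t)|^2\le\sigma_w^2(t)$.
Convexity of $U\mapsto\log\int e^U$ bounds the display by $H(Mw)$.
\end{proof}

\begin{corollary}\label{cor:coarse}
Let $n\ge1$ be an integer, $\delta=n^{-6}$ and
$\mathcal C_\lambda=\{\chi:m_{\delta\lambda^2w}(\chi)>1/2\}$. Then
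\[
 \int_0^\infty H(\lambda^2w\ind_{\mathcal C_\lambda})\dl\le\frac9n\,\I(w).
\]
\end{corollary}

\begin{proof}
Put $v=\lambda^2w$. Concavity gives
$2\sum_\chi\delta v(1-m_{\delta v})\le H(\delta v)$, and $(1-m^2)/m^2\le8(1-m)$ for
$m>1/2$. With $M=n^4$, the lemma gives
$H(v\ind_{\mathcal C_\lambda})\le H(n^{-2}v)+8n^2H(n^{-6}v)$. Now integrate.
\end{proof}

\section{The probabilistic input: a supermartingale in frequency space}\label{sec:input}

\subsection{Continuous interpolation}

A \emph{Fourier martingale} is a process
$g_s=\int_0^s\re(\chi_r\,dZ_r)$, $s\le N$. Here $\chi_r\in\Gamma$ is predictable,
and $Z$ is a continuous square-integrable complex martingale with absolutely
continuous bracket. Put
\[
 Z^g_s(\chi)=\int_0^s\ind_{\{\chi_r=\chi\}}\,dZ_r,\qquad
 \nu^g_s(\chi)=\langle Z^g(\chi),\overline{Z^g(\chi)}\rangle_s .
\]
An omitted time index means $s=N$. The bracket metric of $g$ is at most
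$\sigma_{\nu^g}(t-u)$. The upper bound of \cite[Section~10.2]{BL}, with Haar
measure, and Lemma~\ref{lem:IJ} therefore give
\begin{equation}\label{eq:upper}
 \E\sup_s\osc g_s\le C\,\E\J(\sigma_{\nu^g})\le C\,\E\I(\nu^g).
\end{equation}

Only the joint law of $(b_i,\chi_i,d_i)_{i\le N}$ matters in
Theorem~\ref{thm:main}. Realize it successively, using uniform variables known at
time zero for $(b_i,\chi_i)$, and the increment of a planar Brownian motion on
$[i-1,i]$ for $d_i$. On that interval keep the character $\chi_i$ and let
$Z_s-Z_{i-1}=\E[d_i\mid\F_s]$. This makes $f$ a Fourier martingale. In the
Gaussian case take $d_i$ proportional to the Brownian increment, so that
$\langle Z,Z\rangle=0$.

Put $\nu^0=\sum_ib_i^2\ind_{\chi_i}$ and write
$\nu^f=\sum_ib_i^2\tau_i\ind_{\chi_i}$. Let $e_i$ be the modulus of the Fourier
coefficient of $f_i-f_{i-1}$ at $\chi_i$. Conditionally on $\F_{i-1}$,
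\begin{equation}\label{eq:step}
 \E\tau_i=1,\qquad\E\tau_i^2\le C,\qquad\Pp\{e_i\ge b_i/4,\ \tau_i\ge c\}\ge c.
\end{equation}
In the Gaussian case, or if $b_i=0$, take $\tau_i=1$. In case (c), the second
bound is the Burkholder--Davis--Gundy inequality. For the third, $e_i\ge|d_i|/2$,
and Paley--Zygmund gives $\Pp\{|d_i|\ge b_i/2\}\ge9/(16\kappa)$. Stopping the
bracket gives $\Pp\{|d_i|\ge b_i/2,\ \tau_i<c\}\le4c$.

The next argument is familiar from adaptivity gaps for submodular functions
\cite{GNS}.

\begin{lemma}\label{lem:tangent}
Let $\Phi$ be an increasing concave function of weights, with $\Phi(0)=0$ and
decreasing increments. Let $w^0=\sum x_i\ind_{\chi_i}$ and
$w=\sum x_it_i\ind_{\chi_i}$, with $x_i\ge0$ predictable and $t_i\ge0$ adapted.
If $\E[t_i\mid\F_{i-1}]\le1$, then $\E\Phi(w)\le2\E\Phi(w^0)$. If
$\E[t_i\wedge1\mid\F_{i-1}]\ge c$, then $\E\Phi(w^0)\le(1+1/c)\E\Phi(w)$.
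\end{lemma}

\begin{proof}
Take one of the two weights as a base. Let $\Delta_i(x)$ be the increase of $\Phi$
when $x\ind_{\chi_i}$ is added to the first $i-1$ terms of the base. Evaluated at
the terms of the base, the $\Delta_i$ sum to $\Phi(\text{base})$. Evaluated at the
terms of the other weight, they sum to at least
$\Phi(w+w^0)-\Phi(\text{base})$. Each $\Delta_i$ is predictable, increasing and
concave. Use Jensen's inequality with base $w^0$, and
$\Delta_i(xt)\ge(t\wedge1)\Delta_i(x)$ with base $w$.
\end{proof}

Apply this to $\Phi=\I$ and $\Phi=|\cdot|^{1/2}$, and use Davis's inequality in
the Hilbert space $L^2(G)$. Since $f_j$ has mean zero on $G$, we get
\begin{equation}\label{eq:transfer}
 \E\I(\nu^f)\asymp\E\I(\nu^0),\qquad
 \E|\nu^f|^{1/2}\le C\,\E\Big(\sum_ie_i^2\Big)^{1/2}\le C\,\E\max_j\osc f_j.
\end{equation}
We also need, for every Fourier martingale,
\begin{equation}\label{eq:coeff}
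 \E\I(|\hat g|^2)\le2\,\E\I(\nu^g).
\end{equation}
Indeed, $|\hat g(\chi)|\le|Z^g(\chi)|$, so concavity gives
$H(|\hat g|^2)\le H(\nu^g)+\sum_\chi\partial_\chi H(\nu^g)|Z^g(\chi)|^2$. The
process $\partial_\chi H(\nu_s^g)$ is continuous and decreasing. Integration by
parts bounds the expected sum by
$\E\sum_\chi\int\partial_\chi H(\nu^g_s)\,d\nu^g_s(\chi)=\E H(\nu^g)$. Apply this
to $\lambda g$ and integrate.

\subsection{Decay of the Fourier coefficients}

\begin{lemma}\label{lem:decay}
Let $X^\omega=\int\re(\alpha_s^\omega\chi_s\,dZ_s)$ be finitely many Fourier
martingales built from the $\chi_s$ and $Z$ of $f$. Suppose the predictable
complex factors $\alpha^\omega_s$ are bounded and at most one is nonzero at each
time. With $w_\omega=\nu^{X^\omega}$,
\[
 \E\prod_\omega\big\|\widehat{e^{iX^\omega}}\big\|_\infty^4
 \exp\Big(\tfrac14|w_\omega|-L(80w_\omega)-\min(q,40|w_\omega|)\Big)\le1.
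\]
\end{lemma}

\begin{proof}
Fix $\omega$ and absorb $\alpha^\omega$ into $Z$. Write
$d\langle Z,\bar Z\rangle=a\,ds$ and $d\langle Z,Z\rangle=\tilde a\,ds$, so that
$|\tilde a|\le a$. Put $u=e^{iX}$, $p=|\hat u|^2$ and $\chi=\chi_s$. For functions
on the dual group let $S_kp(\xi)=\frac12[p(\xi\chi^k)+p(\xi\bar\chi^k)]$. It\^o's
formula gives
\[
 d\hat u(\xi)=\frac i2\big[\hat u(\xi\bar\chi)\,dZ+\hat u(\xi\chi)\,d\bar Z\big]
 -\frac18\big[2a\hat u(\xi)+\tilde a\,\hat u(\xi\bar\chi^2)
       +\bar{\tilde a}\,\hat u(\xi\chi^2)\big]ds .
\]
The martingale part has total variance rate at most $aS_1p$. Thus $p$ has drift
at most $-\frac a4p+aS_1p+\frac{|\tilde a|}4S_2p$ and variance rate at most
$4apS_1p$. The drift of $p^2$ is at most
\[
 -\tfrac a2p^2+6a\,pS_1p+\tfrac{|\tilde a|}2\,pS_2p.
\]

Let $w_s$ and $\tilde w_s$ be the weights accumulated at $\chi_s$ with rates $a$
and $|\tilde a|$. For $\varepsilon>0$ put
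\[
 F_s(t)=e^{40K_{w_s}(t)+40K_{\tilde w_s}(2t)},\qquad
 \pi_s=\hat F_s+\varepsilon F_s(0),\qquad
 Q_s=\sum_\xi\frac{p_s(\xi)^2}{\pi_s(\xi)} .
\]
Then $\pi>0$, $Q_0\le1$ and $\dot\pi=40(aS_1\pi+|\tilde a|S_2\pi)$. For any two
characters $\xi,\xi'$ and real $y$, completing the square gives
\[
 y\,\frac{p(\xi)}{\pi(\xi)}p(\xi')-40\frac{p(\xi)^2}{\pi(\xi)^2}\pi(\xi')
 \le\frac{y^2}{160}\,\frac{p(\xi')^2}{\pi(\xi')} .
\]
Use this with $y=6$ and $y=1/2$, and sum over $\xi$. The drift of $Q$ is at most
$(-\frac12+\frac{36.25}{160})aQ\le-\frac a4Q$. Hence $e^{|w_s|/4}Q_s$ is a
nonnegative local supermartingale. So is the product over $\omega$, because only
one factor moves at a time.

Finally, $\|\hat u\|_\infty^4\le Q\max\pi$, and $\max\pi$ tends to $\int F$ as
$\varepsilon\to0$. In the Gaussian case $\tilde w=0$ and $\int F\le e^{L(80w)}$.
In case (c), the subgroup $2G$ has index $1+q$. Therefore
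$\int e^{80K_{\tilde w}(2t)}\le\min\{(1+q)e^{L(80w)},e^{80|w|}\}$, and
Cauchy--Schwarz gives $\log\int F\le L(80w)+\min(q,40|w|)$. Fatou's lemma
finishes the proof.
\end{proof}

\section{Splitting the spectrum at random}\label{sec:split}

Lemma~\ref{lem:decay} is useful when $L(80w)$ is small compared with $|w|$. We
arrange this by a partition. Take independent \emph{cuts} $(y_j,x_j)$, $j\le r$,
uniform on $G\times[-1,1]$. For $\omega\in\{-1,1\}^r$ let
\[
 A_\omega=\{\chi\in\Gamma:\omega_j(c_\chi(y_j)-x_j)>0\text{ for all }j\le r\}.
\]
These cells partition $\Gamma$ almost surely. The functions $c_\chi$ are
orthogonal and $\int c_\chi^2\ge1/2$. One cut therefore separates two given
members of $\Gamma$ with probability
\begin{equation}\label{eq:separate}
 \tfrac12\int|c_\chi-c_{\chi'}|\ge\tfrac14\int(c_\chi-c_{\chi'})^2\ge\tfrac14.
\end{equation}

\begin{proposition}[Splitting]\label{prop:split}
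For $B\ge1$ and $\varepsilon>0$ there is $r=r(B,\varepsilon)$ such that every free
weight with $Bw\le1/2$ satisfies
\[
 \E\sum_\omega L(Bw\ind_{A_\omega})\le\varepsilon|w|+B^2\sum_\chi w(\chi)^2 .
\]
\end{proposition}

For $w\le1$ put $\N(w)=\log\int\prod_\chi(1+w(\chi)c_\chi)$. This increases with
$w$, since every product of the $c_\chi$ has a nonnegative integral. Deleting a
set $S$ from the support lowers it by at most $w(S)$. For $w\le1/2$ we have
$L(w)\le\N(w)+\sum w(\chi)^2$, so it suffices to estimate $\N$.

Let $\Pi[w]$ be the random weight with independent coordinates, the one at $\chi$
being a sum of a Poisson$(4w(\chi))$ number of independent exponential variables
of mean $1/2$. Write $\Pi^\chi$ for $\Pi$ with its coordinate at $\chi$ set to zero.

\begin{lemma}\label{lem:N}
Let $w\le1/2$, $\Pi=\Pi[w]$, and $w^\pm_y(\chi)=w(\chi)(1\pm c_\chi(y))$. Then
\begin{align}
 \N(w)&\le\sum_\chi w(\chi)\,\E m_{\Pi^\chi}(\chi),\label{eq:poisson}\\
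 \int\N(w^\pm_y)\,d\mu(y)&\le2\N(w).\label{eq:double}
\end{align}
\end{lemma}

\begin{proof}
Order $\Gamma$ and insert the factors one at a time. This gives
$\N(w)\le\sum_\chi w(\chi)\int c_\chi e^{V_\chi}/\int e^{V_\chi}$, where
$V_\chi=\sum_{\xi<\chi}\log(1+w(\xi)c_\xi)$. Put
$U_\chi=\sum_{\xi\ne\chi}4w(\xi)/(2-c_\xi)$. Since $w^k/k\le2w\,2^{-k}$, comparison
of power series gives $U_\chi\pm V_\chi\in\mathcal P$. By the compound Poisson
formula, $e^{U_\chi}$ is proportional to $\E\exp(-\sigma^2_{\Pi^\chi})$. Hence
\eqref{eq:ginibre} bounds the ratio by
\[
 \frac{\E[e^{-H(\Pi^\chi)}m_{\Pi^\chi}(\chi)]}{\E e^{-H(\Pi^\chi)}}
 \le\E m_{\Pi^\chi}(\chi).
\]
The last step is Harris's inequality for a decreasing and an increasing function
of independent variables.

For \eqref{eq:double}, the nonnegative integrals of monomials give
\[
 \int e^{\N(w^\pm_y)}d\mu(y)\le\iint\prod_\chi\big(1+w(\chi)c_\chi(t)\big)
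       \prod_\chi\big(1+w(\chi)c_\chi(t)c_\chi(y)\big)\,d\mu(y)\,d\mu(t).
\]
For fixed $t$, the second product has integral at most $e^{\N(w)}$. The right side
is thus at most $e^{2\N(w)}$, and Jensen's inequality applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Let $k$ be a large integer, $\tau=B(4/5)^k$ and $u=2^{-18k}$. Choose $r_1$ with
$(3/4)^{r_1}\le u$, and put $r=r_1+16k$. The first $r_1$ cuts will make $\N$ very
small for the weight $\tau w$. The other cuts will let us return to $Bw$.

\emph{Discarding a few characters.}
Let $\Pi=\Pi[\tau w]$ and $S=\{\chi:m_\Pi(\chi)>u\}$. Freeness and
Lemma~\ref{lem:amplify} with $M=4u^{-2}$ give
$w(S)\le H(w\ind_S)\le H(M\Pi)+w(S)/2$. By subadditivity, concavity and
\eqref{eq:single},
\[
 \E w(S)\le8\tau|w|\big(4+\tfrac12\log M\big)\le Ck\tau|w|.
\]
Let $E_\chi=\{m_{\Pi^\chi}(\chi)>u\}\subset\{\chi\in S\}$. Obtain $w'$ from $w$ by
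deleting the characters with $\Pp(E_\chi)>1/2$. Then $|w-w'|\le Ck\tau|w|$.

\emph{The first cuts.}
Fix a retained $\chi$. Write $\ind_{E_\chi}=\sum_TY_T$ for the orthogonal
Hoeffding decomposition in the coordinates of $\Pi^\chi$, so that $\chi\notin T$.
Fix $A\subset\Gamma$. On the event $\{m_{\Pi^\chi\ind_A}(\chi)>u\}$, monotonicity
gives $\Pp(E_\chi\mid\Pi\ind_A)=1$. By Chebyshev's inequality, this event has
probability at most
\[
 4\sum_{\emptyset\ne T\subset A}\E Y_T^2 .
\]
Now let $A$ be the cell of $\chi$ after $r_1$ cuts. By \eqref{eq:separate}, each
nonempty $T$ lies in $A$ with probability at most $u$. The variance of an
indicator is at most $1/4$, so $\E m_{\Pi^\chi\ind_A}(\chi)\le2u$. Summing
\eqref{eq:poisson} over the cells of these cuts gives
\begin{equation}\label{eq:first}
 \E\sum_A\N(\tau w'\ind_A)\le2u\tau|w|.
\end{equation}

\emph{The remaining cuts.}
Call one of the last $16k$ indices favourable for $\omega$ if
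$\omega_jx_j\ge1/4$. The indicator of the corresponding side of the cut is then
at most $\frac45(1+\omega_jc_\chi(y_j))$. By \eqref{eq:double}, restricting a
weight $v\le1/2$ to that side gives a weight whose $\N$ has mean at most
$2\N(\frac45v)$ over $y_j$.

Condition on the $x_j$ and on the first cuts. If $\omega$ has at least $k$
favourable indices and $A_\omega$ comes from the first-stage cell $A$, then $k$
such steps give $\E\N(Bw'\ind_{A_\omega})\le2^k\N(\tau w'\ind_A)$. By
\eqref{eq:first}, all these cells contribute at most $2^{17k+1}u\tau|w|$.

For the cell containing a given $\chi$, the indices are favourable independently,
with probability $\frac12\int(|c_\chi|-\frac14)_+\ge\frac18$. By Chebyshev's
inequality, fewer than $k$ are favourable with probability at most $2/k$. For
such cells use $\N(v)\le|v|$. Altogether,
\[
 \E\sum_\omega\N(Bw\ind_{A_\omega})\le\big(2^{1-k}\tau+2B/k+CBk\tau\big)|w| ,
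\]
and the bracket tends to zero as $k\to\infty$.
\end{proof}

\section{From a single scale to the entropy integral}\label{sec:scales}

\begin{lemma}[Logarithmic integral]\label{lem:log}
For a real function $F$ on $G$,
\[
 \int_0^\infty-\log\Big|\int e^{i\lambda F}\Big|\dl\le\frac\pi2\osc F .
\]
\end{lemma}

\begin{proof}
Assume $\min F=0$. The entire function $\phi(z)=\int e^{izF}$ is bounded by $1$ in
the upper half-plane, and $\phi(iy)\ge e^{-y\osc F}$. The Poisson inequality for
$\log|\phi|$ gives
\[
 -y\osc F\le\frac y\pi\int_{\mathbb R}\frac{\log|\phi(\lambda)|}{\lambda^2+y^2}\,d\lambda .
\]
Divide by $y$ and let $y\downarrow0$.
\end{proof}

A \emph{decomposition} $f=g+g'$ assigns the increments of $f$ on a predictable set
of times to $g$, and the others to $g'$. Put
\[
 \mathsf I(g)=\E\I(\nu^g),\qquad
 \mathsf S(g')=\E\sum_\chi\nu^{g'}(\chi)^{1/2},\qquad
 \mathsf M=\E\osc f+\sqrt q\,\E|\nu^f|^{1/2}.
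\]
All three are finite. The contribution of individually large coefficients, or
\emph{atoms}, is measured by
\[
 \At_\eta(w)=\sum_{\chi:\ w(\chi)>0,\ \ell_w(\chi)^2w(\chi)\ge\eta}\ell_w(\chi)w(\chi).
\]

\begin{proposition}\label{prop:key}
There are absolute constants $C_0\ge1$ and $\eta_0>0$, and for each $B\ge4$ a
constant $C(B)$, such that every decomposition satisfies
\begin{equation}\label{eq:key}
 \mathsf I(g)\le C(B)\mathsf M+\frac{C_0}{\sqrt B}\,\mathsf S(g')
       +C_0\,\E\At_{\eta_0/B}(\nu^g).
\end{equation}
\end{proposition}

\begin{proof}
Take $\delta$ from Corollary~\ref{cor:coarse} with $n=12000$. Put
\[
 \eta=\frac\delta{48\cdot320^2},\qquad\eta_0=\delta\eta,\qquad
 r=r\Big(\frac{320B}\delta,\frac1{12}\Big),\qquad R=\frac{48r}\delta .
\]
Draw $r$ cuts independently of $f$. The same cuts serve for all scales.

\emph{Step 1: bounded multipliers.}
Let $\varphi(x)=\min(1,Rx_+)$ and
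$\beta_\omega(\chi)=\prod_j\varphi(\omega_j(c_\chi(y_j)-x_j))$. Then
$\beta_\omega\le\ind_{A_\omega}$, with equality outside a set $\mathcal T$ that
contains each character with probability at most $r/R$. By Cauchy--Schwarz and
Parseval, a Lipschitz function $F$ on the circle satisfies
\begin{equation}\label{eq:wiener}
 \|F\|_A\le\|F\|_\infty+2\|F'\|_\infty.
\end{equation}
Each factor of $\beta_\omega$ is therefore a combination of the multipliers
$\chi(ky_j)$, $k\in\mathbb Z$, with coefficients of total modulus at most $1+2R$.
These multipliers are translations. Hence the operator $T_\omega$ that multiplies
$\chi$ and $\bar\chi$ by $\beta_\omega(\chi)$ satisfies
\begin{equation}\label{eq:multiplier}
 \osc T_\omega f\le(1+2R)^r\osc f.
\end{equation}

\emph{Step 2: sorting the frequencies at scale $\lambda$.}
Put $v=\lambda^2\nu^g$ and divide $\Gamma$ into
\[
 \mathcal C=\{m_{\delta v}>1/2\},\qquad
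 \mathcal A=\{v>\eta/B\}\setminus\mathcal C,\qquad
 \mathcal R=\Gamma\setminus(\mathcal C\cup\mathcal A).
\]
These sets depend on the terminal outcome and will only be used pathwise. By
\eqref{eq:free}, $\delta v\ind_{\mathcal R}$ is free, so
$\delta v(\mathcal R)\le H(v)$.

Stop each $Z^{g'}(\chi)$ when $B\lambda^2\nu^{g'}_s(\chi)$ reaches $1$, and call
the resulting Fourier martingale $g'_\lambda$. Put
\[
 v'=\lambda^2\nu^{g'_\lambda}=\min(\lambda^2\nu^{g'},1/B),\qquad
 \bar v=v\ind_{\mathcal C\cup\mathcal A}+v',\qquad
 Z^*(\chi)=\sup_s|Z_s^{g'}(\chi)|.
\]

\emph{Step 3: differencing.}
Write $\partial_hF=F(\cdot+h)-F$ and
\[
 \phi_\omega=\int e^{i\sqrt B\lambda T_\omega f},\qquad
 \rho_\omega(h)=\int e^{i\sqrt B\lambda\,\partial_hT_\omega f}.
\]
For fixed $h$ and fixed cuts, Lemma~\ref{lem:decay} applies to
$X^\omega=\sqrt B\lambda\,\partial_hT_\omega(g+g'_\lambda)$. The weights are
$w_\omega=B\beta_\omega^2|1-\chi(h)|^2(v+v')$. Let $\Xi(h)$ be the product in that
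lemma, so that $\E\Xi(h)\le1$. Since $L$ is increasing and
$L(w+w')\le L(w)+|w'|$,
\begin{align*}
 \sum_\omega|w_\omega|&\ge B\sigma^2_{v\ind_{\mathcal R}}(h)-4Bv(\mathcal R\cap\mathcal T),\\
 \sum_\omega L(80w_\omega)&\le\sum_\omega L(320Bv\ind_{\mathcal R\cap A_\omega})
       +80B\sigma_{\bar v}^2(h).
\end{align*}
To restore $g'-g'_\lambda$, use $|\int uu'|\le\|\hat u\|_\infty\|u'\|_A$. By
\eqref{eq:wiener}, each character with $B\lambda^2\nu^{g'}(\chi)>1$ costs a factor
at most $1+8\sqrt B\lambda Z^*(\chi)$, in one cell only. We obtain
\begin{equation}\label{eq:rho}
 \prod_\omega|\rho_\omega(h)|^4\le\Xi(h)\exp\Big(\frac B4\big[
 -\sigma^2_{v\ind_{\mathcal R}}(h)+320\sigma^2_{\bar v}(h)+\mathcal E_1+\mathcal E_2\big]\Big),
\end{equation}
where the errors do not depend on $h$:
\begin{align*}
 \mathcal E_1&=4v(\mathcal R\cap\mathcal T)
     +\frac4B\sum_\omega L(320Bv\ind_{\mathcal R\cap A_\omega}),\\
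 \mathcal E_2&=\frac{16}B\sum_{\chi:\,B\lambda^2\nu^{g'}(\chi)>1}
     \log\big(1+8\sqrt B\lambda Z^*(\chi)\big)
     +2^r\min\big(q,160B\lambda^2|\nu^f|\big).
\end{align*}

\emph{Step 4: one integration over $h$.}
The function $\rho_\omega$ is an autocorrelation. Its Fourier coefficients are
nonnegative and its mean is $|\phi_\omega|^2$. By \eqref{eq:product},
\[
 e^{-161H(\bar v)}\prod_\omega|\phi_\omega|^4
 \le\int e^{-161\sigma^2_{\bar v}}\prod_\omega|\rho_\omega|^2 .
\]
Since $|\rho_\omega|\le1$ and $B\ge4$, the last product is at most the right side
of \eqref{eq:rho} raised to the power $2/B$. Also
$v\le v\ind_{\mathcal R}+\bar v$. The integral is therefore at most
\[
 e^{(\mathcal E_1+\mathcal E_2)/2}\int\Xi^{2/B}e^{-\sigma_v^2/2}
 \le e^{(\mathcal E_1+\mathcal E_2-H(v))/2}\Big(\int\Xi^{4/B}\Big)^{1/2}.
\]
Take logarithms, and use $\log x\le x-1$ and $\E\int\Xi^{4/B}\le1$. This gives
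\begin{equation}\label{eq:onescale}
 \E H(v)\le8\sum_\omega\E\log\frac1{|\phi_\omega|}
       +322\,\E H(\bar v)+\E\mathcal E_1+\E\mathcal E_2 .
\end{equation}

\emph{Step 5: summing the scales.}
Condition on $f$ and apply Proposition~\ref{prop:split} to
$\delta v\ind_{\mathcal R}$. Its hypothesis holds because $320\eta\le1/2$. The mean
of $\mathcal E_1$ over the cuts is at most
\[
 \Big(\frac{4r}{R\delta}+\frac1{12}+\frac{4\cdot320^2\eta}\delta\Big)H(v)=\frac14H(v).
\]
Now integrate \eqref{eq:onescale} against $d\lambda/\lambda^2$. By
Lemma~\ref{lem:log} and \eqref{eq:multiplier}, the first term on the right gives
at most $C(B)\E\osc f$. Split $H(\bar v)$ by subadditivity. By
Corollary~\ref{cor:coarse}, $322\,\E H(v\ind_{\mathcal C})$ gives at most
$\mathsf I(g)/4$. If $\chi\in\mathcal A$, then
$\sqrt\delta\lambda\le\ell_{\nu^g}(\chi)$ and
$\ell_{\nu^g}(\chi)^2\nu^g(\chi)\ge\eta_0/B$. Using $H(w)\le2|w|$, we get
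\[
 \int_0^\infty H(v\ind_{\mathcal A})\dl\le\frac2{\sqrt\delta}\At_{\eta_0/B}(\nu^g),\qquad
 \int_0^\infty H(v')\dl\le\frac4{\sqrt B}\sum_\chi\nu^{g'}(\chi)^{1/2}.
\]
Finally, $\log(1+x)\le\sqrt x$ gives
\[
 \int_0^\infty\mathcal E_2\dl\le\frac C{\sqrt B}\sum_\chi Z^*(\chi)^{1/2}\nu^{g'}(\chi)^{1/4}
       +C(B)\sqrt{q|\nu^f|}.
\]
By Cauchy--Schwarz and Davis's inequality, the sum has mean at most an absolute
multiple of $\mathsf S(g')$. Move the two terms $\mathsf I(g)/4$ to the left to
obtain \eqref{eq:key}.
\end{proof}

\section{The large coefficients}\label{sec:atoms}

\subsection{Removing atoms repeatedly}

\begin{lemma}\label{lem:iterate}
There are absolute constants $0<\theta<1<D$ and $C_1,C_2,\dots$ with the following
property. For each $j\ge1$, either $\mathsf I(f)\le C_j\mathsf M$, or there is a
decomposition with
\begin{equation}\label{eq:iterate}
 \mathsf I(g)\le\theta^j\mathsf I(f),\qquad\mathsf S(g')\le D^j\mathsf I(f).
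\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=1-1/(4C_0)$, $D=1+4C_0\sqrt{2/\eta_0}$ and
$\sqrt{B_j}=4C_0(D/\theta)^j$. For $j=0$, the choice $g=f$ satisfies
\eqref{eq:iterate}. Suppose \eqref{eq:iterate} holds for $j$. If
$C(B_j)\mathsf M>\theta^j\mathsf I(f)/4$, the first alternative holds from then
on. Otherwise, with $\eta=\eta_0/B_j$ and $\nu=\nu^g$, \eqref{eq:key} gives
\[
 C_0\,\E\At_\eta(\nu)\ge\mathsf I(g)-\tfrac12\theta^j\mathsf I(f).
\]
Transfer from $g$ to $g'$ the times at which $\nu_s(\chi_s)>0$ and
$\ell_{\nu_s}(\chi_s)^2\nu_s(\chi_s)\ge\eta/2$. This set is predictable. Let
$\nu''$ be the transferred weight.

Levels decrease in time. Every character counted in $\At_\eta(\nu)$ therefore
loses at least the second half of its weight. By \eqref{eq:level},
\[
 \E\I(\nu-\nu'')\le\mathsf I(g)-\tfrac12\E\At_\eta(\nu)
 \le\Big(1-\frac1{2C_0}\Big)\mathsf I(g)+\frac{\theta^j\mathsf I(f)}{4C_0}
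 \le\theta^{j+1}\mathsf I(f).
\]
At a transferred time $s$ with $\chi_s=\chi$, we have
\[
 \sqrt{\eta\nu_s(\chi)/2}\le\ell_{\nu_s}(\chi)\nu_s(\chi)
 \le\int_0^N\ell_{\nu_t}(\chi)\,d\nu_t(\chi).
\]
The supremum of $\nu_s(\chi)$ over these times is at least $\nu''(\chi)$. By
\eqref{eq:level} again, $\mathsf S(g')$ grows by at most
$\sqrt{2/\eta}\,\mathsf I(g)\le(D-1)D^j\mathsf I(f)$.
\end{proof}

\subsection{Sidon sums}

Call $\Lambda\subset\Gamma$ \emph{thin} if $H(\ind_A)\ge|A|/10$ for every
$A\subset\Lambda$. For a real function $F$, define the seminorm
\[
 \Sigma(F)=\max_{\Lambda\text{ thin}}\sum_{\chi\in\Lambda}|\hat F(\chi)|,
\]
and put $\psi(z)=\log(1+|z|^2)$.

We use the following theorem of Pisier \cite{Pisier}. Let $E$ be a set of
characters. Suppose that for every finite $A\subset E$ there are at least
$2^{\alpha|A|}$ points of the group at mutual distance at least $\alpha$ in the
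metric $\max_{\chi\in A}|\chi(s)-\chi(t)|$. Then $E$ is a Sidon set: every function
bounded by $1$ on $E$ agrees there with the Fourier transform of a measure of norm
at most $S$. The constant $S$ depends only on $\alpha$, since the hypothesis
passes to disjoint unions in product groups.

\begin{lemma}\label{lem:sidon}
Let $F$ be real, let $n\ge1$ be an integer, and let $(a_\lambda)_{\lambda>0}$ be a
measurable family of free weights bounded by $1$. Then
\begin{gather}
 \Sigma(F)\le10\,\I(|\hat F|^2),\label{eq:S1}\\
 \Sigma(F)\le Cn\big(\|F\|_\infty+2^{-n}\|F\|_A\big),\label{eq:S2}\\
 \int_0^\infty\sum_\chi a_\lambda(\chi)\psi(\lambda\hat F(\chi))\dl\le5\pi\Sigma(F).\label{eq:S3}
\end{gather}
\end{lemma}

\begin{proof}
For thin $\Lambda$ we have
$10H(\lambda^2|\hat F|^2)\ge\#\{\chi\in\Lambda:\lambda|\hat F(\chi)|\ge1\}$.
Integration gives \eqref{eq:S1}.

The proof of \eqref{eq:S2} follows Drury and M\'ela. For $A\subset\Lambda$, the set
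$\{\max_A|1-\chi|\le1/5\}$ has measure at most $e^{|A|/25-|A|/10}$. Taking maximal
separated sets, we see that $\Lambda\cup\bar\Lambda$ is Sidon with an absolute
constant $S$. For $\omega\in\{-1,1\}^\Lambda$ choose a measure $\mu_\omega$ whose
transform is $\omega_\chi$ at $\chi$ and $\bar\chi$. Choose also $\mu_*$ with
$\hat\mu_*\hat F=|\hat F|$ on $\Lambda\cup\bar\Lambda$. All these measures have
norm at most $S$. With independent uniform $\omega,\omega'$, define
\[
 P(x)=\E\Big(F*\mu_**\mu_\omega*\mu_{\omega'}*
       \prod_{\chi\in\Lambda}(1+x\omega_\chi\omega'_\chi c_\chi)\Big)(0).
\]
For $|x|\le1$ the product is nonnegative and has expectation $1$, so
$|P(x)|\le S^3\|F\|_\infty$. Expanding gives
\[
 P(x)=\sum_\xi\hat F(\xi)\hat\mu_*(\xi)\sum_{A\subset\Lambda}x^{|A|}
 \Big(\E\,\hat\mu_\omega(\xi)\prod_{\chi\in A}\omega_\chi\Big)^2
 \int\bar\xi\prod_{\chi\in A}c_\chi .
\]
Hence $P'(0)=\sum_\Lambda|\hat F(\chi)|$. By Parseval on the cube, the coefficients
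of $P$ have total modulus at most $S^3\|F\|_A$. The truncation of $P$ at degree $n$
is thus at most $S^3(\|F\|_\infty+2^{-n}\|F\|_A)$ on $[-1/2,1/2]$. Bernstein's
inequality at $0$ proves \eqref{eq:S2}.

For \eqref{eq:S3}, list $\Gamma$ by decreasing $|\hat F|$. Start from
$\Lambda=\emptyset$, and add $\chi$ if $m_{\ind_\Lambda}(\chi)\le3/4$ when its turn
comes. If $m_w(\chi)\le3/4$, then $e^{-x}\le1-x/5$ on $[0,4]$ gives
\[
 H(w+\ind_\chi)-H(w)=-\log\int e^{-|1-\chi|^2}d\mu_w\ge\tfrac1{10}.
\]
By monotonicity of $m$, the final set $\Lambda$ is thin. Let $T$ be an initial
segment of the list, $T'=T\setminus\Lambda$ and $a=a_\lambda$. On $T'$ we have
$m_{\ind_{\Lambda\cap T}}>3/4$, so
\[
 a(T')\le H(\ind_{\Lambda\cap T}+a\ind_{T'})\le2|\Lambda\cap T|+\tfrac12a(T').
\]
Thus $a(T)\le5|\Lambda\cap T|$. Summation by parts bounds the sum in \eqref{eq:S3}
by $5\sum_\Lambda\psi(\lambda\hat F(\chi))$. Finally,
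$\int_0^\infty\psi(\lambda z)\lambda^{-2}d\lambda=\pi|z|$.
\end{proof}

\subsection{From large variances to large coefficients}

This is the only place where repetitions matter.

\begin{lemma}\label{lem:atoms}
With $\eta=\eta_0/4$, one has $\E\At_\eta(\nu^f)\le C\,\E\Sigma(f)+C\mathsf M$.
\end{lemma}

\begin{proof}
Write $\nu=\nu^f$ and $\ell=\ell_\nu$. Let $a_{\lambda,s}(\chi)$ follow
$\lambda^2\nu_s(\chi)$ until it reaches $1$ or $m_{\lambda^2\nu_s}(\chi)$ exceeds
$1/2$, and stay constant afterwards. The terminal weight $a_\lambda$ is free, by
the criterion preceding \eqref{eq:free}.

By \eqref{eq:free}, $\ell^2\nu\le5$ on the support of $\nu$. So for
$\lambda\le\ell(\chi)$ we have
$a_\lambda(\chi)=\min(1,\lambda^2\nu(\chi))\ge\lambda^2\nu(\chi)/5$. Each character
counted in $\At_\eta(\nu)$ therefore satisfies
\[
 \ell(\chi)\nu(\chi)\le\frac{75}\eta\int_0^\infty a_\lambda(\chi)^2\dl .
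\]
In case (b), the characters of order two contribute at most $\sqrt{5q|\nu|}$ to
$\At_\eta(\nu)$, and we set them aside. By \eqref{eq:S3}, it suffices to prove for
every other character that
\begin{equation}\label{eq:scalar}
 \E a^2\le C\,\E[a\psi(z)],\qquad a=a_\lambda(\chi),\quad z=\lambda\hat f(\chi).
\end{equation}

Suppose the series is Gaussian and $\chi^2\ne1$. Then
$z_s=\lambda Z^f_s(\chi)/2$ is conformal, and $\psi(z_s)$ has drift
$\frac14(1+|z_s|^2)^{-2}\lambda^2d\nu_s(\chi)$. Since $a_s\le1$ and
$da_s\le\lambda^2d\nu_s(\chi)$, integration by parts gives
\[
 \E[a\psi(z)]\ge\E\int\Big[\psi(z_s)+\frac1{4(1+|z_s|^2)^2}\Big]a_s\,da_s
 \ge\frac1{32}\E a^2 .
\]

In the remaining cases $\chi$ is used at most once. Work on the event in
$\F_{i-1}$ that it is used at step $i$. There $|z|=\lambda e_i$ and
$a=\min(a_0,x\tau_i)$, where $x=\lambda^2b_i^2$ and $a_0\le1$ is
$\F_{i-1}$-measurable. Put $y=\min(a_0,x)$. Then
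$y\min(1,\tau_i)\le a\le y\max(1,\tau_i)$. By \eqref{eq:step},
$\E[a^2\mid\F_{i-1}]\le Cy^2$ and $\E[a\psi(z)\mid\F_{i-1}]\ge cy^2$. This proves
\eqref{eq:scalar}.
\end{proof}

\section{The main theorem and its consequences}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $G$ be finite and the $b_i$ bounded. The upper bound follows from
\eqref{eq:upper}, \eqref{eq:transfer} and Lemma~\ref{lem:IJ}. By the last two, the
lower bound will follow from $\mathsf I(f)\le C\mathsf M$.

Proposition~\ref{prop:key} with $g=f$ and $B=4$, followed by
Lemma~\ref{lem:atoms}, gives
\begin{equation}\label{eq:almost}
 \mathsf I(f)\le C\mathsf M+C\,\E\Sigma(f).
\end{equation}
Let $j\ge1$. By Lemma~\ref{lem:iterate}, we may assume that some decomposition
satisfies \eqref{eq:iterate}. By \eqref{eq:S1} and \eqref{eq:coeff},
$\E\Sigma(g)\le20\theta^j\mathsf I(f)$. By \eqref{eq:upper} and Davis's inequality,
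\[
 \E\|g'\|_\infty\le\E\osc f+\E\osc g\le\mathsf M+C\theta^j\mathsf I(f),\qquad
 \E\|g'\|_A\le CD^j\mathsf I(f).
\]
Apply \eqref{eq:S2} to $g'$ with $n=\lceil j\log_2(D/\theta)\rceil$. Then
\eqref{eq:almost} becomes
\[
 \mathsf I(f)\le Cj\,\mathsf M+Cj\theta^j\,\mathsf I(f),
\]
with $C$ independent of $j$. Fixing $j$ with $Cj\theta^j\le1/2$ proves the claim.

Next let $G$ be compact, the $b_i$ bounded, and the frequencies confined to a
finite set. The series factors through a quotient $\mathbb T^d\times G_0$ with
$G_0$ finite. Restrict it to $(\mathbb Z/n\mathbb Z)^d\times G_0$ for large odd $n$.
The frequencies remain nontrivial and distinct up to conjugation, and no new
character of order two appears. As $n\to\infty$, the oscillations and the values
of $H$ converge. So does $\I$, by dominated convergence, using $H(w)\le2|w|$,
subadditivity and \eqref{eq:single}. Both inequalities pass to the limit.

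In general, discard all steps from the first one at which $b_i>n$ or $\chi_i$ lies
outside the first $n$ members of $\Gamma$. This predictable operation preserves the
hypotheses. Let $n\to\infty$ and use monotone convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
Put $\nu^0_j=\sum_{i\le j}b_i^2\ind_{\chi_i}$. We have
$|w|^{1/2}\le\max\sigma_w\le C\I(w)$. By Lemma~\ref{lem:IJ} and monotone
convergence, the third event is $\{\sup_j\I(\nu_j^0)<\infty\}$.

Discard all steps from the first one at which $\I(\nu_i^0)>R$. For the remaining
series, dominated convergence gives $\E\I(\nu^0_\infty-\nu^0_j)\to0$. The upper
bound gives $\E\sup_{k\ge j}\|f_k-f_j\|_\infty\to0$. Letting $R\to\infty$ shows
that the third event implies the second, which implies the first.

On the first event the increments are bounded. By \eqref{eq:step} and the
conditional Borel--Cantelli lemma, $\sup_ib_i<\infty$ there. Now discard all steps
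from the first one at which $b_i>R$ or $\|f_{i-1}\|_\infty>R$. For this series put
$x_N=\E\I(\nu_N^0)<\infty$. Lemma~\ref{lem:tangent} with $\Phi=|\cdot|^{1/4}$ gives
\[
 \E\max_{j\le N}\|f_j\|_\infty\le R+\E\Big(\sum_{i\le N}|d_i|^4\Big)^{1/4}
 \le R+C\,\E\big(R^2|\nu_N^0|\big)^{1/4}\le R+C\sqrt{Rx_N}.
\]
The lower bound yields $x_N\le C\sqrt{1+q}\,(R+\sqrt{Rx_N})$, so $x_N$ is bounded in
$N$. Thus $\sup_j\I(\nu_j^0)<\infty$ almost surely where no step is discarded. Let
$R\to\infty$.
\end{proof}

\begin{corollary}[Higher moments]
For finite $G$, in cases \textup{(a)} and \textup{(b)}, and for $1\le p<\infty$,
\[
 \frac c{p\sqrt{1+q}}\|\J(\sigma)\|_{L^p}\le\Big\|\max_j\osc f_j\Big\|_{L^p}
 \le C\sqrt p\,\|\J(\sigma)\|_{L^p}.
\]
\end{corollary}

\begin{proof}
The upper bound is \cite[Theorem~2.4]{BL}. The process $A_j=\I(\nu_j^0)$ is
predictable and increasing, and $A_N-A_j\le\I(\nu_N^0-\nu_j^0)$. Apply
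Theorem~\ref{thm:main} to the steps after $j$, multiplied by the indicator of an
event in $\F_j$. This gives $\E[A_N-A_j\mid\F_j]\le\E[Y\mid\F_j]$ with
$Y=C\sqrt{1+q}\max_k\osc f_k$. The Garsia--Neveu lemma then gives
$\|A_N\|_{L^p}\le p\|Y\|_{L^p}$.
\end{proof}

\section{What is proved, and what is left open}

For the adaptive Fourier field of \cite{BL}, the realized entropy integral
determines every moment of order $p\ge1$ of the maximal oscillation, up to
constants depending on $p$. For Gaussian series with unrestricted repetitions,
Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} identify exactly the compact
metrizable abelian groups on which the lower bound holds.

We do not know whether case (c) needs $q<\infty$. That hypothesis enters only in
Lemma~\ref{lem:decay}. We have not tried to weaken the fourth-moment assumption,
and the constants are very large. Nonabelian groups and metrics that are not
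translation invariant are not treated.

\appendix
\section{Why repetitions must be restricted}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The construction is the usual obstruction to reverse decoupling in $\ell^1$. Let
$S_j$ be a standard Gaussian random walk and $T=\min\{j:S_j>0\}$. It is classical
that $\E S_T<\infty$ and $\Pp\{T>n\}\asymp n^{-1/2}$
\cite[Chapters~XII and XVIII]{Feller}. Hence
\[
 \E|S_{T\wedge n}|=2\E S_{T\wedge n}^+\le2\E S_T,\qquad
 \E\sqrt{T\wedge n}\longrightarrow\infty.
\]
Choose $n$ independent characters $\xi_1,\dots,\xi_n$ of order two. For the
assertion about (c), take instead $\xi_k(t)=e^{i4^kt}$ on the circle. Run
independent copies $S^k$ of the stopped walk one after another, as the
coefficients of $\re\xi_k$. In the first case this is a Gaussian series, because
$\re(\sqrt2\,\zeta\xi_k)$ is a standard real Gaussian multiple of $\xi_k$. In the
second, every requirement of (c) holds except the ban on repetitions.

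At any time at most one walk is unfinished. By Doob's inequality,
\[
 \E\max_j\|f_j\|_\infty\le n\,\E|S_{T\wedge n}|
       +\Big(\sum_{k\le n}\E\max_{j\le n}|S_j^k|^2\Big)^{1/2}\le Cn .
\]
In both cases the characters and their conjugates form a Sidon set with an
absolute constant. Dudley's bound for deterministic weights thus gives
$\J(\sigma_w)\ge c\sum_kw(\xi_k)^{1/2}$. Consequently
$\E\J(\sigma)\ge cn\,\E\sqrt{T\wedge n}$, and the ratio of the two sides is
unbounded.
\end{proof}

\end{document}
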